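# The Critical Clipping Rate of Low-Precision Training with a Learned Step Size

Claude

*Autonomous unpublished manuscript*

## Abstract

Low-precision training (LPT) stores an embedding as $d$ codes of $m$ bits times a step size, with no full-precision copy. If the step size is learned, the range can follow the weights, so it seems that nothing has to be clipped. We ask how much must be clipped, and show that the answer is a $2^{-m}$ fraction of the gradient, sharply as $d$ grows. Below the critical rate, every method diverges on a simple smooth convex problem, whatever its step size rule, rounding rule and codebook. In consequence, adaptive low-precision training (ALPT) with SGD can have an excess loss that grows like $\sqrt T$. Above the critical rate, we give a step size rule that is stable on every convex problem with bounded gradients. It attains the known bound of LPT for the best fixed step size without knowing that step size, and the constant in its accuracy floor can be brought arbitrarily close to the optimum for its grid.

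## 1 Introduction

Most of the memory of a click-through rate (CTR) model goes to its embedding table. LPT reduces this memory by keeping the table quantized throughout training: each gradient step is applied to the quantized weights, and the result is clipped and rounded. With stochastic rounding and a fixed step size $\Delta$ (the spacing of the grid), LPT converges on convex problems to an accuracy floor proportional to $\Delta$ (H. Li et al. 2017).

A good step size is not known in advance, and it differs between features. S. Li et al. (2022) therefore proposed ALPT, which learns one step size per embedding and requantizes the embedding onto the new grid. Their analysis covers only a fixed step size, and the learned one is evaluated by experiment.

Stochastic rounding is unbiased, so clipping is the only bias in LPT, and a learned step size can remove it. This raises a question: **how little can a method clip, if it may choose the step size freely?**

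We show that clipping cannot be removed. A quantized embedding lies on one of finitely many lines through the origin, and we construct a norm with a kink along each of these lines. At a kink, gradient noise increases the norm at first order in the learning rate. Unbiased rounding cannot undo this increase, so only a bias can. Our contributions are as follows.

(1) We determine the least bias that stable $m$-bit training needs. As a fraction of the gradient, it tends to exactly $2^{-m}$ as $d\to\infty$. The lower bound allows any codebook, any rounding rule and unlimited side memory.

(2) We prove that ALPT with SGD diverges on smooth convex problems, including logistic regression. For logistic regression with $n$ weights and fair labels, we also locate the threshold $4^m\approx\pi n/2$ at which unbiased training becomes possible.

(3) We propose balanced low-precision training (BLPT), which holds the clipped fraction just above $2^{-m}$. It stores no more than ALPT does, and it matches the bound of H. Li et al. for every fixed step size at once.

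## 2 Preliminaries

Section 2.1 describes the storage format. Section 2.2 defines trainers and their bias, and Section 2.3 recalls ALPT.

### 2.1 Quantization

A *row* is an embedding $w\in\mathbb R^d$ with $d\ge2$. An *$m$-bit codebook* is any set $\mathcal Z\subset\mathbb R^d$ of at most $2^{md}$ vectors. A row is *representable* if $w=\Delta z$ for some $z\in\mathcal Z$ and some real step size $\Delta$. This covers integer codes, floating-point codes with a shared scale, and vector quantization.

For a uniform grid, $Q_D(x,\Delta)$ and $Q_S(x,\Delta)$ first clip each coordinate of $x$ to the range of the grid. Then $Q_D$ rounds to the nearest grid point, while $Q_S$ rounds to one of the two neighbors at random, without bias.

### 2.2 Low-precision training

A *problem* is a random convex loss $f$ whose mean $F=\mathbf E f$ attains its minimum $F^*$, and whose (sub)gradients satisfy

$$G^2:=\sup_w\mathbf E\|\nabla f(w)\|_2^2<\infty,\qquad G_1:=\sup_w\mathbf E\|\nabla f(w)\|_1>0 .$$

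For one row, $G_1\le\sqrt d\,G$. The learning rates $\eta_t>0$ are deterministic, and we write $S_T=\sum_{t\le T}\eta_t$ and $V_T=\sum_{t\le T}\eta_t^2$. In statements about $T\to\infty$ we assume $\eta_t\to0$ and $S_T\to\infty$, so that $V_T=o(S_T)$. The usual choice $\eta_t=\eta/\sqrt t$ gives $S_T\sim2\eta\sqrt T$.

Training starts from a fixed representable $w^1$. Step $t$ draws an independent copy $f^t$ of $f$ and forms

$$x^t=w^t-\eta_tg^t,\qquad g^t=\nabla f^t(w^t).$$

A *trainer* is any rule that then picks a representable, integrable $w^{t+1}$. It may use randomness and the whole history $\mathcal F_t$ up to and including $f^t$. Its bias is

$$b^t=\mathbf E[w^{t+1}\mid\mathcal F_t]-x^t,\qquad B_T=\sum_{t\le T}\mathbf E\|b^t\|_1 .$$

The *bias rate* on a problem is $\limsup_T B_T/(G_1S_T)$. If the trainer computes a step size and applies $Q_S$, then $\|b^t\|_1$ is exactly the amount clipped. The trainer is *unbiased* if $b^t=0$ for all $t$, as when it always chooses a range containing $x^t$.

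We measure the excess loss by

$$\mathcal E_T=\frac1{S_T}\sum_{t\le T}\eta_t\,\mathbf E\big[F(w^t)-F^*\big],$$

and call a trainer *stable* on a problem if $\mathcal E_T$ stays bounded. Full-precision SGD always has $\mathcal E_T\to0$. LPT with a fixed step size is always stable, but it can clip the entire update when the minimizer is out of range.

The *critical rate* $\theta^*(d,m)$ is the infimum of all $\theta$ for which some $m$-bit codebook has a trainer that, on every problem, is stable with bias rate at most $\theta$.

### 2.3 Adaptive low-precision training

Let $m\ge2$ and $H=2^{m-1}$. ALPT uses the codes $\{-H,\dots,H-1\}$ and the step size gradient of Esser et al. (2020):

$$s(v)=\begin{cases}-H&v\le-H,\\ H-1&v\ge H-1,\\ \operatorname{round}(v)-v&\text{otherwise.}\end{cases}$$

With $s$ applied coordinatewise, Algorithm 1 of S. Li et al. (2022) updates each row by

$$
\begin{aligned}
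\Delta_{t+1}&=\max\Big\{\Delta_{\min},\ \Delta_t-\kappa\eta_t\big\langle\nabla f^t(Q_D(x^t,\Delta_t)),\,s(x^t/\Delta_t)\big\rangle\Big\},\\
w^{t+1}&=Q_S(x^t,\Delta_{t+1}).
\end{aligned}\tag{1}
$$

Here $\kappa>0$ is the gradient scaling factor. We have added an arbitrary floor $\Delta_{\min}\in(0,\Delta_1]$ so that the iteration is always defined.

## 3 Methodology

Two issues arise: (i) how much bias is necessary, and (ii) which step size rule gets by with that much. Section 3.1 treats the first and Section 3.2 the second.

### 3.1 Clipping: optional or necessary?

Define

$$\rho=\big(d\,2^{md}\big)^{-1/(d-1)},\qquad\theta_0=\frac{d-1}{d}\,\rho .$$

Both equal $(1-o(1))2^{-m}$ when $d\to\infty$ and $m=o(d)$.

**Theorem 1.** *Let $0<\varepsilon<\theta_0$, let $\xi$ be uniform on $\{\pm e_1,\dots,\pm e_d\}$, and let*

$$f(w)=\frac\varepsilon d\sum_{i=1}^d\ln\cosh w_i+\langle\xi,w\rangle .$$

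*For every $m$-bit codebook, every trainer and every $T$,*

$$\mathbf E\|w^{T+1}\|_1+B_T\ \ge\ \lambda S_T,\tag{2}$$

*where $\lambda=\theta_0-\varepsilon$. In particular, a bias rate below $(\theta_0-\varepsilon)/(1+\varepsilon)$ forces $\mathcal E_T=\Omega(S_T)$.*

This problem is an average of $2d$ smooth convex Lipschitz functions. It does not depend on the codebook or the trainer, and its minimizer $0$ is exactly representable. The same effect occurs for the logloss used in CTR prediction.

**Theorem 2.** *Let $w$ consist of $k$ rows, each with its own step size, and let $n=kd$. Let $a\sim\mathcal N(0,I_n)$, and let $y\in\{0,1\}$ satisfy $\Pr(y=1\mid a)\in[\beta,1-\beta]$ with $0<\beta\le\frac12$. Let*

$$f(w)=\ln\big(1+e^{\langle a,w\rangle}\big)-y\langle a,w\rangle .$$

*(i) Inequality (2) holds for every $m$-bit codebook and every trainer, with*

$$\lambda=\beta k\,\chi_{d-1}\,\rho-(1-\beta)\sqrt{2k/\pi},$$

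*where $\chi_j$ is the mean length of a standard Gaussian vector in $\mathbb R^j$. If $\lambda>0$, every unbiased trainer has $\mathcal E_T=\Omega(S_T)$.*

*(ii) Let $\beta=\frac12$, fix $\delta>0$, and let $d\to\infty$ with $m=o(d)$. If $4^m\le(1-\delta)\pi n/2$, then for large $d$ no codebook has a stable unbiased trainer. If $4^m\ge(1+\delta)\pi n/2$, then for large $d$ some codebook has one.*

ALPT does clip, so these theorems do not immediately decide its behavior. However, up to terms of order $\eta_t^2$, rule (1) adds a multiple of the clipped amount to the step size and subtracts nothing. A bounded step size would therefore mean a zero bias rate, which (2) excludes.

**Theorem 3.** *Run ALPT, with any $\kappa$, $\Delta_{\min}$ and initialization, on the problem of Theorem 1, or on that of Theorem 2 with $\lambda>0$. Then:*

*(i) $\mathcal E_T=\Omega(S_T)$.*

*(ii) Almost surely, some row has $\limsup_T\Delta_T/S_T>0$.*

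*(iii) If $\eta_t=\eta/\sqrt t$, the average $\bar w^T=\frac1T\sum_{t\le T}w^t$ satisfies $\limsup_T\mathbf E[F(\bar w^T)-F^*]/\sqrt T>0$.*

All proofs are in Appendix A.

**Remark 1.** The quantity $\mathbf E[F(\bar w^T)-F^*]$ in (iii) is the one that H. Li et al. (2017) and S. Li et al. (2022) bound for a fixed step size. No bound of that form extends to rule (1), at any bit width.

**Remark 2.** The experiments of S. Li et al. use Adam and apply weight decay to the step size, so Theorem 3 does not contradict them. It concerns the SGD iteration in their algorithm.

### 3.2 Balanced low-precision training

Rule (1) lacks a downward force of first order in $\eta_t$. Theorem 1 suggests its size: the step size should fall whenever less than about $2^{-m}$ of the update is clipped. One difficulty remains. Moving the grid displaces every coordinate of the row, which creates additional rounding noise. We pay for this noise by raising the target slightly.

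Let $N\ge2$ and $q=(N-1)/2$, and use the codes $\{-q,-q+1,\dots,q\}$. For $N=2^m$ this is the grid of ALPT shifted by half a step. For $N=2^m-1$ it is that grid without its lowest code. Fix $\alpha\in(0,\frac12]$ and set

$$\theta=\frac1{N-2\alpha},\qquad\gamma=\frac{\alpha}{dq}.$$

> **Algorithm 1: Balanced low-precision training (one row)**
>
> **Input:** codes $z^t$, step size $\Delta_t\ge0$, loss $f^t$.
>
> *Step 1: take the gradient step.*
> 1. Set $w^t=\Delta_tz^t$, $\ g^t=\nabla f^t(w^t)$ and $x^t=w^t-\eta_tg^t$.
>
> *Step 2: balance the clipping and requantize.*
>
> 2. Let $c(\Delta)=\sum_i(|x^t_i|-q\Delta)_+$.
> 3. Let $\Delta_{t+1}$ solve $\ \Delta=\big(\Delta_t+\gamma\,[\,c(\Delta)-\theta\eta_t\|g^t\|_1\,]\big)_+$.
> 4. Let $z^{t+1}$ be the codes of $Q_S(x^t,\Delta_{t+1})$, or any codes if $\Delta_{t+1}=0$.
>
> **Output:** $z^{t+1}$, $\Delta_{t+1}$.

The right side of line 3 is continuous, nonnegative, nonincreasing and piecewise linear in $\Delta$. The solution is therefore unique, and it can be found by sorting the $|x_i^t|$. A row with $g^t=0$ is unchanged, so only the rows in the batch need to be processed.

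**Theorem 4.** *Run BLPT from $\Delta_1=0$ on any problem. For every $T$ and every $u\in\mathbb R^d$,*

$$\frac1{S_T}\sum_{t\le T}\eta_t\,\mathbf EF(w^t)\ \le\ F(u)+\frac{\|u\|_2^2+d\|u\|_\infty^2/\alpha+G^2V_T}{2S_T}+\theta\,G_1\|u\|_\infty .\tag{3}$$

*In particular, BLPT is stable. Its bias rate is at most $\theta$.*

Letting $\varepsilon\to0$ in Theorem 1, and $\alpha\to0$ with $N=2^m$ in Theorem 4, answers our question.

**Corollary 1.** *For all $d\ge2$ and $m\ge1$,*

$$\frac{d-1}{d}\,\big(d\,2^m\big)^{-1/(d-1)}\;2^{-m}\ \le\ \theta^*(d,m)\ \le\ 2^{-m}.$$

*Hence $\theta^*(d,m)\to2^{-m}$ as $d\to\infty$.*

**Remark 3 (comparison with a tuned step size).** Take $\alpha=\frac12$ and the constant rate $\eta/\sqrt T$ for $T$ steps. Let $\Delta$ be any fixed step size whose range $[-q\Delta,q\Delta]^d$ contains $u$, and let $D$ be the diameter of that range. Then (3) and Jensen's inequality give

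$$\mathbf EF(\bar w^T)-F(u)\le\frac{D^2}{2\eta\sqrt T}+\frac{\eta G^2}{2\sqrt T}+\frac{\sqrt d\,\Delta G}{2}.$$

This is no larger than the bound of H. Li et al. (2017) for that $\Delta$. One run of BLPT satisfies it for all $\Delta$ simultaneously.

**Remark 4 (optimality of the floor).** As $\alpha\to0$, the floor in (3) tends to $G_1\|u\|_\infty/N$. For even $N$, no method whose iterates lie on this grid does better, even with full-precision master weights. Indeed, let

$$F(w)=\tfrac1N|w_1-R|+\tfrac{N-1}N|w_2|,$$

which has $G_1=1$ and vanishes at $u=Re_1$. Every representable $w$ has $|w_1|\le(N-1)|w_2|$, and so $F(w)\ge R/N$.

For odd $N$, take $F(w)=(|w_1-R|+|qw_2-R/2|)/(q+1)$. Either $w_2=0$ or $|w_1|\le q|w_2|$, and in both cases $F(w)\ge R/(N+1)$.

**Remark 5 (feature-wise step sizes).** The proof of (3) adds over rows, even when the loss couples them. For a table the floor is $\theta\sum_rG_{1,r}\|u_{[r]}\|_\infty$, where $u_{[r]}$ is row $r$ of $u$ and $G_{1,r}$ is the analogue of $G_1$ for that row. Each feature pays only for its own range.

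## 4 Numerical values

We report no training experiments. This section evaluates the bounds at the dimensions and bit widths used by S. Li et al. (2022), and at one larger dimension.

**Table 1.** The ratio $2^m\theta_0$ of the lower to the upper bound in Corollary 1, rounded down.

| | 2-bit | 4-bit | 8-bit |
|---|---|---|---|
| $d=16$ | 0.71 | 0.64 | 0.53 |
| $d=32$ | 0.82 | 0.79 | 0.72 |
| $d=1024$ | 0.99 | 0.98 | 0.98 |

In all these cases the critical rate is determined within a factor of two.

For Theorem 2 with $d=16$ and $\beta=\frac12$, we have $\chi_{15}\approx3.809$. Then $\lambda>0$ for $k\ge2$ rows at 2 bits and for $k\ge24$ rows at 4 bits. At 8 bits, about 8,700 rows are needed. For scale, one Avazu sample in that paper activates 24 rows and one Criteo sample activates 39, although its network and data differ from those of Theorem 2.

## 5 Related work

The closest work concerns the theory of low-precision training and the choice of a quantization range.

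### 5.1 Low-precision training

H. Li et al. (2017) proved the accuracy floor for a fixed grid on a bounded domain. Our Lemma 3 starts from their estimate of the rounding variance. Z. Li and De Sa (2019) obtained dimension-free bounds by measuring gradients in $\ell_1$, as we do. De Sa et al. (2018) rescale the grid on strongly convex problems, but keep a full-precision offset. Khaled and Richtárik (2019) give sufficient conditions for gradient descent with unbiased compression of the iterates.

More recently, Nikdan et al. (2026) feed the rounding error into the momentum. Their analysis assumes a uniform bound on the rounding error, whereas we ask whether the scale that governs this error stays bounded. Wang and Mahoney (2026) derive scaling laws for stochastic rounding of features, with exact weights. We know of no earlier lower bound on the bias that covers all step size rules, and of no guarantee like (3) for a learned step size without master weights.

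### 5.2 Choosing the range

LSQ (Esser et al. 2020) and PACT (Choi et al. 2018) learn the range by gradient descent while keeping full-precision weights. PACT also penalizes the range. The idea of steering a scale toward a target overflow rate appears in Courbariaux, Bengio and David (2014), who choose the target by experiment. Andrew et al. (2021) similarly track a quantile to set a clipping norm. BLPT belongs to this family. What is new is the controlled quantity, its critical value and the guarantee.

Safaryan, Shulgin and Richtárik (2022) bound the distortion of a single compression from below, relative to the vector being compressed. Our bound concerns bias along a trajectory, relative to updates that may be arbitrarily small. The rounding rule in Theorem 2(ii) is the convex hull rule of Gandikota et al. (2021). Lemma 1 adapts the variational proof of Minkowski's existence theorem for polytopes (see Schneider 2014).

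## 6 Conclusion

A learned step size cannot make low-precision training unbiased and keep it stable. In high dimension, a bias of $2^{-m}$ of the gradient is necessary for every codebook, and clipping on the uniform grid achieves any larger rate. Aiming at this rate gives the guarantee of the best fixed step size. The exact critical rate for fixed $d$, and its analogue for momentum and Adam, remain open.

## Appendix A. Proofs

For a compact set $A$, write $h_A(v)=\max_{u\in A}\langle u,v\rangle$. This function is convex and positively homogeneous. If $A$ lies in the cube $[-1,1]^n$, it is also 1-Lipschitz for $\|\cdot\|_1$. "Area" means $(d-1)$-dimensional volume, and $\omega_j$ is the volume of the unit ball in $\mathbb R^j$. We use two published results.

- **Urysohn's inequality** (see Schneider 2014). For a compact convex $A\subset\mathbb R^j$ and $a\sim\mathcal N(0,I_j)$, we have $\mathbf Eh_A(a)\ge\chi_j\,(\operatorname{vol}A/\omega_j)^{1/j}$.
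- **Sphere covering** (Böröczky and Wintsche 2003). There is an absolute constant $C_0$ such that, for $d\ge4$ and $0<\phi<\pi/2$, the unit sphere of $\mathbb R^d$ can be covered by caps of angular radius $\phi$ with no point covered more than $C_0d\ln d$ times.

We first state three lemmas.

**Lemma 1.** *Let $W\subset\mathbb R^d$ be an origin-symmetric convex body, and let $z_1,\dots,z_K$ be unit vectors. There is an origin-symmetric convex body $P\subseteq W$ such that, for every $j$, the face $A_j=\{u\in P:\langle u,z_j\rangle=h_P(z_j)\}$ satisfies*

$$\operatorname{area}A_j\ge\frac{\operatorname{vol}W}{2K\,h_W(z_j)} .$$

**Lemma 2.** *Let $P\subseteq[-1,1]^n$ be compact and contain $0$. Suppose that for every representable $w$ there is a nonempty compact $A(w)\subseteq P$ such that $\langle u,w\rangle=h_P(w)$ for all $u\in A(w)$, and*

$$\mathbf E\,h_{A(w)}(-\nabla f(w))\ge\lambda .$$

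*Then every trainer satisfies (2).*

**Lemma 3.** *Fix $u\in\mathbb R^d$, and let $R=\|u\|_\infty$ and $M=(N-\alpha)/2$. For BLPT, define*

$$\Psi_t=\frac12\|w^t-u\|_2^2+\frac M{2\gamma}\Big(\Delta_t-\frac RM\Big)^2 .$$

*Then*

$$\mathbf E[\Psi_{t+1}\mid\mathcal F_t]\le\Psi_t-\eta_t\langle g^t,w^t-u\rangle+\frac{\eta_t^2}2\|g^t\|_2^2+\theta R\,\eta_t\|g^t\|_1 .$$

### Proof of Lemma 1

For $\sigma\in[0,1]^K$, define

$$P(\sigma)=\{u\in W:\ |\langle u,z_j\rangle|\le\sigma_jh_W(z_j)\text{ for all }j\},\qquad J(\sigma)=\operatorname{vol}P(\sigma)-\frac{\operatorname{vol}W}K\sum_j\sigma_j .$$

The function $J$ is continuous and $J(1,\dots,1)=0$. Let $\sigma$ maximize $J$, taking $\sigma=(1,\dots,1)$ if the maximum is $0$. Then $P=P(\sigma)$ has positive volume, so every $\sigma_j$ is positive.

Fix $j$, write $h=h_W(z_j)$, and let $\psi(r)$ be the area of the slice $\{u\in P:\langle u,z_j\rangle=r\}$. For $0<\tau<\sigma_j$, symmetry and maximality give

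$$2\int_{(\sigma_j-\tau)h}^{\sigma_jh}\psi(r)\,dr=\operatorname{vol}P(\sigma)-\operatorname{vol}P(\sigma-\tau e_j)\ge\frac{\tau\operatorname{vol}W}K .$$

Since $P$ is compact, $\psi$ is upper semicontinuous by the reverse Fatou lemma. Dividing by $\tau$ and letting $\tau\to0$ yields $\psi(\sigma_jh)\ge\operatorname{vol}W/(2Kh)$. This slice is therefore nonempty. As $P$ lies on one side of it, it is the face $A_j$. ∎

### Proof of Lemma 2

Restricting the maximum in $h_P$ to $A(w^t)$ gives

$$h_P(x^t)\ge h_P(w^t)+\eta_t\,h_{A(w^t)}(-g^t).$$

By Jensen's inequality and the Lipschitz property,

$$\mathbf E[h_P(w^{t+1})\mid\mathcal F_t]\ge h_P(x^t+b^t)\ge h_P(x^t)-\|b^t\|_1 .$$

Since $f^t$ is independent of $w^t$, it follows that

$$\mathbf Eh_P(w^{t+1})\ge\mathbf Eh_P(w^t)+\lambda\eta_t-\mathbf E\|b^t\|_1 .$$

Sum over $t$ and use $0\le h_P(w)\le\|w\|_1$. ∎

### Proof of Lemma 3

We drop the index $t$ and use primes for time $t+1$. Let $\ell=\eta\|g\|_1$, $c=c(\Delta')$ and $\delta=\Delta'-\Delta$. Let $v$ be $x$ clipped to $[-q\Delta',q\Delta']^d$, so that $\|x-v\|_1=c$.

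*Clipping.* In every coordinate, $(x_i-v_i)(v_i-u_i)\ge|x_i-v_i|(q\Delta'-R)$. Hence

$$\tfrac12\|v-u\|_2^2\le\tfrac12\|x-u\|_2^2-c\,(q\Delta'-R).\tag{4}$$

*Rounding.* The variance of coordinate $i$ is at most $\Delta'$ times the distance from $v_i$ to the new grid. The point $\Delta'z_i$, formed from the old code, lies on that grid, and $v_i$ lies between it and $x_i$. The total variance is therefore at most

$$\Delta'\|v-\Delta'z\|_1=\Delta'\big(\|x-\Delta'z\|_1-c\big)\le\Delta'\big(\ell+dq|\delta|-c\big).\tag{5}$$

Combining (4) and (5) with $N=2q+1$ gives

$$\tfrac12\mathbf E\big[\|w'-u\|_2^2\mid\mathcal F_t\big]\le\tfrac12\|x-u\|_2^2+cR+\tfrac12\Delta'\big(\ell-Nc+dq|\delta|\big).$$

*Step size.* Line 3 gives $dq|\delta|\le\alpha(c+\theta\ell)$. Our choice of $\theta$ satisfies $1+\alpha\theta=(N-\alpha)\theta$, so

$$\ell-Nc+dq|\delta|\le-2M(c-\theta\ell).$$

With $\bar\Delta=R/M$, we obtain

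$$\tfrac12\mathbf E\big[\|w'-u\|_2^2\mid\mathcal F_t\big]\le\tfrac12\|x-u\|_2^2+\theta R\ell+M(c-\theta\ell)(\bar\Delta-\Delta').\tag{6}$$

If $\Delta'>0$, then $\gamma(c-\theta\ell)=\delta$. If $\Delta'=0$, then $\gamma(c-\theta\ell)\le\delta$ and $\bar\Delta-\Delta'\ge0$. In both cases,

$$\gamma(c-\theta\ell)(\bar\Delta-\Delta')\le\delta(\bar\Delta-\Delta')\le\tfrac12(\Delta-\bar\Delta)^2-\tfrac12(\Delta'-\bar\Delta)^2 .$$

Substitute this into (6) and expand $\|x-u\|_2^2$. ∎

### Proof of Theorem 1

Let $K=2^{md}$. Choose unit vectors $z_1,\dots,z_K$, with repetitions allowed, such that every representable row is a multiple of one of them. Apply Lemma 1 with $W=[-1,1]^d$. For $w=rz_j$, let $A(w)=A_j$ if $r\ge0$ and $A(w)=-A_j$ otherwise. Then $\langle u,w\rangle=h_P(w)$ on $A(w)$.

Fix such a face $A$, with unit normal $z$, and let $i_0$ maximize $|z_i|$. Deleting coordinate $i_0$ multiplies the area of $A$ by $|z_{i_0}|$. Since $h_W(z)=\|z\|_1\le d|z_{i_0}|$, the projection has area at least $2^{d-1}/(dK)$.

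Let $2r_i=h_A(e_i)+h_A(-e_i)$ be the width of $A$ in coordinate $i$. The projection lies in a box with these widths, so

$$\prod_{i\ne i_0}r_i\ge\frac1{dK}=\rho^{d-1}.$$

By the AM–GM inequality,

$$\mathbf Eh_A(-\xi)=\frac1d\sum_{i=1}^dr_i\ge\frac{d-1}d\,\rho=\theta_0 .$$

Moreover, $\|\nabla f(w)-\xi\|_1\le\varepsilon$. Lemma 2 thus applies with $\lambda=\theta_0-\varepsilon$, which proves (2).

We have $G_1\le1+\varepsilon$. If the bias rate is below $\lambda/(1+\varepsilon)$, then (2) gives $\mathbf E\|w^t\|_1=\Omega(S_t)$. Finally, $F(w)-F^*\ge\frac\varepsilon d\|w\|_1-\varepsilon\ln2$ and $\sum_{t\le T}\eta_tS_t\ge S_T^2/2$. Hence $\mathcal E_T=\Omega(S_T)$. ∎

### Proof of Theorem 2

The loss is nonnegative. It is at least $|\langle a,w\rangle|$ when the label disagrees with the sign of $\langle a,w\rangle$, which has conditional probability at least $\beta$. Hence

$$F(w)\ge\beta\sqrt{2/\pi}\,\|w\|_2,\qquad F^*\le F(0)=\ln2 .\tag{7}$$

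The gradient is $g=(p-y)a$, where $p=1/(1+e^{-\langle a,w\rangle})$.

**Part (i).** Choose $z_1,\dots,z_K$ as before, and apply Lemma 1 with $W$ the unit ball. The ball contains a double cone over its equator, so $\omega_d\ge2\omega_{d-1}/d$. Each face $A_j$ therefore has area at least $\omega_d/(2K)\ge\omega_{d-1}\rho^{d-1}$.

Let $P$ be the product of $k$ copies of the resulting body. For a representable $w$, let $A$ be the product of the faces assigned to its rows as in the proof of Theorem 1. Fix $u^0\in A$ and put $A'=A-u^0$. Then $\|u^0\|_2\le\sqrt k$, $h_{A'}\ge0$, and $A'$ is orthogonal to $w$. Urysohn's inequality, applied in the hyperplane of each face, gives

$$\mathbf Eh_{A'}(\pm a)\ge k\chi_{d-1}\rho .$$

Each label has conditional probability at least $\beta$, so

$$\mathbf E[h_{A'}(-g)\mid a]\ge\beta\big[(1-p)\,h_{A'}(a)+p\,h_{A'}(-a)\big].$$

The values $h_{A'}(\pm a)$ depend only on the component of $a$ orthogonal to $w$, so they are independent of $p$. Hence $\mathbf Eh_{A'}(-g)\ge\beta k\chi_{d-1}\rho$.

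Next, $|p-\Pr(y=1\mid a)|\le1-\beta$, which gives

$$|\mathbf E\langle u^0,g\rangle|\le(1-\beta)\,\mathbf E|\langle u^0,a\rangle|\le(1-\beta)\sqrt{2k/\pi}.$$

Since $h_A(-g)=h_{A'}(-g)-\langle u^0,g\rangle$, Lemma 2 applies with the stated $\lambda$. For an unbiased trainer and $\lambda>0$, inequalities (2) and (7) give $\mathcal E_T=\Omega(S_T)$ as before.

**Part (ii).** For $\beta=\frac12$, we have $\lambda>0$ exactly when $k\chi_{d-1}^2\rho^2>2/\pi$. The left side is $(1-o(1))\,n4^{-m}$, which proves the first claim.

For the second claim, a cap of radius $\phi$ has area at least $\omega_{d-1}\sin^{d-1}\phi$, and the sphere has area $d\omega_d\le2d\omega_{d-1}$. The covering above thus uses at most $2C_0d^2\ln d/\sin^{d-1}\phi$ caps. Choose $\phi$ to make this bound equal to $2^{md}$. Since $m\to\infty$ and $m=o(d)$, we get $\tau:=\tan\phi=(1+o(1))2^{-m}$. For large $d$, therefore,

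$$\tau\sqrt{2\pi n}<2.\tag{8}$$

Take the cap centers $z_j$ as the codebook, and let $P=\{u:|\langle u,z_j\rangle|\le1\text{ for all }j\}$. By the covering property, $\|u\|_2^2\le1+\tau^2$ on $P$. By polarity, $x/h_P(x)$ is a convex combination of the points $\pm z_j$ for every $x\ne0$. To round a row $x$, sample one of these points with its coefficient as probability, and multiply it by $h_P(x)$. The row $0$ is left unchanged. This rule is unbiased, and its output has length $h_P(x)$.

Let $w=\Delta z_j$, and write $u\in P$ as $rz_j+u^\perp$ with $u^\perp\perp z_j$. Then $|r|\le1$ and $\|u^\perp\|_2\le\sqrt{1-r^2}+\tau$. So $u$ is the sum of a vector in the unit ball and a vector of length at most $\tau$ orthogonal to $w$. It follows that, for every $v$,

$$h_P(w+v)\le\|w+v\|_2+\tau\|v\|_2 .$$

Apply this to each row $w_{[r]}^t$ with $v=-\eta_tg^t_{[r]}$. Squaring and summing gives

$$\|w^{t+1}\|_2^2\le\|w^t\|_2^2-2\eta_t\langle g^t,w^t\rangle+2\tau\eta_t\sum_r\|w^t_{[r]}\|_2\|g^t_{[r]}\|_2+(1+\tau)^2\eta_t^2\|g^t\|_2^2 .$$

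For fair labels, $\mathbf E[\,|p-y|\mid a]=\frac12$, so $\mathbf E\|g_{[r]}\|_2\le\sqrt d/2$. By (7), $\sum_r\|w_{[r]}\|_2\le\sqrt{2\pi k}\,F(w)$. By convexity, $\langle\nabla F(w),w\rangle\ge F(w)-\ln2$. Therefore

$$\mathbf E\|w^{t+1}\|_2^2\le\mathbf E\|w^t\|_2^2-\eta_t\big(2-\tau\sqrt{2\pi n}\big)\mathbf EF(w^t)+2\eta_t\ln2+(1+\tau)^2n\eta_t^2 .$$

Summing over $t$ and using (8) shows that $\mathcal E_T$ is bounded. ∎

### Proof of Theorem 3

Let $L_t=\sup_w\|\nabla f^t(w)\|_1$. In both problems the $L_t$ are i.i.d. with finite second moment. Put $\zeta_t=\eta_t^2L_t^2$ and $Y_T=\sum_{t\le T}\zeta_t$, so that $\mathbf EY_T=o(S_T)$. Below, $C$ denotes constants that do not depend on time.

**The step size accumulates the overflow.** Fix a row. Let $c_t^+$ and $c_t^-$ be the total amounts by which its coordinates in $x^t$ lie above and below the old range $[-H\Delta_t,(H-1)\Delta_t]$. Let $c_t=c_t^++c_t^-$, which is at most $\eta_tL_t$. We claim that

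$$\kappa c_t-C\zeta_t\le\Delta_{t+1}-\Delta_t\le\kappa Hc_t+C\zeta_t .\tag{9}$$

Suppose first that $\eta_tL_t<\Delta_{\min}/2$. Then $Q_D(x^t,\Delta_t)=w^t$ in every row, so the gradient in (1) is $g^t$. A coordinate of $x^t$ at or beyond an end of the range started from that end, and its overflow is $\eta_t|g_i^t|$. Every other coordinate has $s(x_i^t/\Delta_t)=\eta_tg_i^t/\Delta_t$. Before the floor is applied, the increment of the step size is thus

$$\kappa(H-1)c_t^++\kappa Hc_t^--\frac{\kappa\eta_t^2}{\Delta_t}\sum_{i\text{ interior}}(g_i^t)^2 .$$

The floor can only move a negative increment toward $0$. Since $H-1\ge1$, (9) follows.

If instead $\eta_tL_t\ge\Delta_{\min}/2$, then $\eta_tL_t\le2\zeta_t/\Delta_{\min}$. Both $c_t$ and $|\Delta_{t+1}-\Delta_t|\le\kappa H\eta_tL_t$ are then at most $C\zeta_t$, so (9) holds again.

**The overflow is large.** The bias of the row is the amount clipped at the new step size. By (9), it is at most

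$$c_t+dH(\Delta_t-\Delta_{t+1})_+\le c_t+C\zeta_t .$$

Let $U_T=\sum_{t\le T}c_t$. By (9) again, the $\ell_1$ norm of the row at time $T+1$ is at most $dH(\Delta_1+\kappa HU_T+CY_T)$. Let $\hat U_T$ be the sum of $U_T$ over the rows. Substituting both estimates into (2) gives

$$\liminf_T\frac{\mathbf E\hat U_T}{S_T}\ge\nu:=\frac{\lambda}{1+\kappa dH^2}>0.\tag{10}$$

**Part (i).** If $c_t>0$, some coordinate of the row has $|x_i^t|>\Delta_t$, so $\Delta_t\le\|w^t\|_1+\eta_tL_t$. Hence

$$c_t\Delta_t\le\eta_tL_t\|w^t\|_1+\zeta_t .$$

By (9), $\kappa U_{t-1}\le\Delta_t+CY_{t-1}$. It follows that

$$U_T^2=\sum_{t\le T}\big(2c_tU_{t-1}+c_t^2\big)\le C\sum_{t\le T}\Big(\eta_tL_t\|w^t\|_1+\eta_tL_tY_{t-1}+\zeta_t\Big).$$

The variable $L_t$ is independent of $w^t$ and $Y_{t-1}$. Taking expectations and applying the Cauchy–Schwarz inequality over the rows gives

$$(\mathbf E\hat U_T)^2\le C\sum_{t\le T}\eta_t\mathbf E\|w^t\|_1+o(S_T^2).$$

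Together with (10), this yields

$$\sum_{t\le T}\eta_t\mathbf E\|w^t\|_1=\Omega(S_T^2).\tag{11}$$

In both problems $F$ grows at least linearly in $\|w\|_1$, so $\mathcal E_T=\Omega(S_T)$.

**Part (ii).** Condition on the history up to any time $t_0$. Inequality (2) holds from any starting point, so (10) holds conditionally with the same $\nu$. Since $\hat U_T\le\sum_{t\le T}\eta_tL_t$, the conditional second moment of $\hat U_T/S_T$ is at most $\mathbf EL_1^2+o(1)$. By the Paley–Zygmund inequality, $\hat U_T\ge\nu S_T/3$ with conditional probability at least $p_0-o(1)$, where $p_0=\nu^2/(4\mathbf EL_1^2)$.

By (9), the step sizes at time $T+1$ sum to at least $\kappa\hat U_T-CY_T$, and $Y_T/S_T\to0$ in probability. Consider the event that this sum of step sizes exceeds $\kappa\nu S_T/4$ for infinitely many $T$. Its conditional probability is at least $p_0$, for every $t_0$. By Lévy's zero–one law it has probability one. There are finitely many rows, so (ii) follows.

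**Part (iii).** By (11), there is $\nu'>0$ such that $\mathbf E\|w^t\|_1\ge\nu'\sqrt t$ for infinitely many $t$. Take such a $t$, and let $j=\lceil\delta t\rceil$ for a small constant $\delta>0$. For $i\ge t$ we have

$$\mathbf E\big(\eta_i\|g^i\|_1+\|b^i\|_1\big)\le C/\sqrt t .$$

So for $t\le i<t+j$, the conditional mean of $w^i$ given the history up to $w^t$ differs from $w^t$ by at most $C\delta\sqrt t$ in expected $\ell_1$ norm. By Jensen's inequality,

$$\mathbf E\Big\|\sum_{i=t}^{t+j-1}w^i\Big\|_1\ge j\,(\nu'-C\delta)\sqrt t .$$

Choose $\delta$ with $C\delta\le\nu'/2$. The sum equals $(t+j-1)\bar w^{t+j-1}-(t-1)\bar w^{t-1}$, so one of these two averages has expected norm $\Omega(\sqrt t)$. The linear growth of $F$ gives (iii). ∎

### Proof of Theorem 4

Line 3 gives $\Delta_{t+1}\le\Delta_t+\gamma\eta_t\|g^t\|_1$, so all iterates are square integrable. Take expectations in Lemma 3, use convexity, and sum over $t$:

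$$\mathbf E\Psi_{T+1}+\sum_{t\le T}\eta_t\mathbf E\big[F(w^t)-F(u)\big]\le\Psi_1+\tfrac12G^2V_T+\theta RG_1S_T .\tag{12}$$

Since $\gamma M=\frac{\alpha(N-\alpha)}{d(N-1)}\ge\frac\alpha d$, we have

$$\Psi_1=\frac12\|u\|_2^2+\frac{R^2}{2\gamma M}\le\frac12\Big(\|u\|_2^2+\frac{dR^2}\alpha\Big).$$

Dropping $\mathbf E\Psi_{T+1}\ge0$ and dividing by $S_T$ proves (3).

Now let $u$ minimize $F$. Then (3) gives stability. Also (12) gives $\mathbf E\Psi_{T+1}=O(S_T)$, and hence $\mathbf E\Delta_{T+1}=O(\sqrt{S_T})$. The bias at step $t$ is the amount clipped, so line 3 implies

$$\|b^t\|_1=c(\Delta_{t+1})\le\theta\eta_t\|g^t\|_1+\frac{\Delta_{t+1}-\Delta_t}\gamma .$$

Summing over $t$ gives $B_T\le\theta G_1S_T+O(\sqrt{S_T})$, so the bias rate is at most $\theta$. ∎
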